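# Pull-Push Training Attains Its Target Valley Width for Every Number of Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the valley width of the Distributed Pull-Push Force (DPPF) algorithm, that is, the distance between a worker and the worker average. The main theorem of Dimlioglu and Choromanska states that the expected width tends to $\lambda/\alpha+\mathcal O(\eta\sigma_0+M^{-1/2})$. Here $\lambda$ and $\alpha$ are the push and pull strengths, $\eta$ is the step size, $\sigma_0$ is the noise level and $M$ is the number of workers. We remove the dependence on $M$. For smooth, possibly non-convex losses and finite-variance noise that does not concentrate near a line, the expected width is $\lambda/\alpha+\mathcal O(\eta)$ after $\mathcal O(\eta^{-1}\log(1/\eta))$ rounds, uniformly in $M\ge2$ and in the dimension. For bounded noise, all workers lie within $\mathcal O(\eta\sqrt{\log(1/\eta)})$ of the target with high probability. In that case we also identify the first-order bias as a curvature term and find its sharp constant. A counterexample shows that the original statement fails without a condition on the noise.

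## 1 Introduction

Suppose that $M$ workers with IID data jointly solve
$$\min_{x\in\mathbb R^d} f(x)$$
by local stochastic gradient steps and periodic communication. In DPPF [Dimlioglu and Choromanska, 2025], each communication pulls the workers toward their average with strength $\alpha$ and pushes them away by a vector of length $\lambda$. The aim is to make them span a valley of prescribed width $R=\lambda/\alpha$.

Let $\Delta^+_{m,k}$ be the gap between the average and worker $m$ after round $k$. Theorem 1 of that paper states
$$\lim_{k\to\infty}\mathbb E|\Delta^+_{m,k}|=R+\mathcal O(\eta\sigma_0+M^{-1/2}).\tag{1}$$

This leaves two questions. First, the finite-worker term in the proof is $R/\sqrt M$, or half the target for four workers. Yet the four-worker experiments in that paper settle close to $R$. Second, the proof gives only an upper bound. It also models the worker directions as independent uniform vectors and neglects the mean of the gradients. The lower bound, which says that the workers really stay apart, is not established.

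Our contributions are as follows.

- We prove a two-sided, finite-time bound with error $\mathcal O(\eta)$ and no $M^{-1/2}$ term, with no assumption on the worker directions (Theorem 1).
- For bounded noise, we prove simultaneous concentration of all workers and compute the first-order bias. This shows that the order $\eta$ is optimal for $\alpha<1$ (Theorem 2).
- We show that (1) is false for general unbiased noise of bounded variance. The large-$M$ width can be any number in $(0,R)$ (Proposition 3).

## 2 Related Work

**Worker Disagreement in Data Parallel Training.** Local SGD [Stich, 2019] and elastic averaging [Zhang et al., 2015] use linear consensus steps. Kong et al. [2021] study control of the consensus distance, and Zhu et al. [2023] relate it to sharpness-aware training. Wang and Johansson [2026] maintain disagreement by weakening the consensus step, and compute its size in a linearized model with frozen Hessian. Dimlioglu et al. [2026] derive a linearized gap covariance for Local SGD. None of these analyses covers the nonlinear push of DPPF, and we know of no earlier improvement of (1).

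**Unstable Equilibria.** The obstacles to width $R$ are configurations of two unequal clusters on a line. Analogous saddles occur in phase balancing on the circle [Sepulchre et al., 2007]. Noise is known to drive iterates away from unstable equilibria [Pemantle, 1990; Brandière and Duflo, 1996], and Jin et al. [2021] give rates for smooth objectives. Here the relevant energy is nonsmooth, and its saddles can be arbitrarily weak as $M$ grows. We therefore follow pairs of workers. We borrow two ideas: the "improve or localize" principle described by Jin et al. [2021], and the principle behind the lemma of Norris [1986] that a process which stays small cannot have much quadratic variation.

## 3 Preliminary

Write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the average over workers. The subscript $A$ denotes the average model. Fix $\alpha\in(0,1]$, $\lambda>0$ and a communication period $\tau\ge1$.

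All workers start from the same point $x^+_{m,0}=x_0$. After round $k$ they set $x^1_{m,k}=x^+_{m,k}$ and run
$$x^{t+1}_{m,k}=x^t_{m,k}-\eta\big(\nabla f(x^t_{m,k})+\xi^t_{m,k}\big),\quad t=1,\dots,\tau,\qquad x_{m,k+1}=x^{\tau+1}_{m,k}.$$
Round $k\ge1$ applies the combined pull-push update
$$x^+_{m,k}=x_{m,k}-\alpha(x_{m,k}-x_{A,k})+\lambda\frac{x_{m,k}-x_{A,k}}{|x_{m,k}-x_{A,k}|}.$$
We read $0/|0|$ as a fixed unit vector, and put $\Delta^+_{m,k}=x^+_{A,k}-x^+_{m,k}$.

Every local step uses a fresh independent sample from a common distribution. Let $\xi(x)$ denote the resulting gradient noise at $x$. We assume:

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\mathbb E\xi(x)=0$ and $\mathbb E|\xi(x)|^2\le\sigma_0^2$ for all $x$.
- **(A3)** There are $\sigma_1,\gamma>0$ such that $\mathbb P(\operatorname{dist}(\xi(x),\Lambda)\ge\sigma_1)\ge\gamma$ for all $x$ and all affine lines $\Lambda$.

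Assumption (A2) is the hypothesis of (1), and (A1) is used in the convergence analysis of the same paper.

For noise bounded by $\sigma_0$, (A3) holds as soon as the second largest covariance eigenvalue is at least some $s^2>0$. Indeed, the mean squared distance to any line is then at least $s^2$. The distance is at most $3\sigma_0$ if the line passes within $2\sigma_0$ of the origin, and at least $\sigma_0$ otherwise. So we may take $\sigma_1=s/2$ and $\gamma=s^2/(12\sigma_0^2)$.

Throughout, $C,c,\eta_0>0$ and the constants in $\lesssim$ and $\mathcal O(\cdot)$ depend only on $\alpha,\tau,L,\sigma_0/R,\sigma_1/R,\gamma$. **They do not depend on $M$, $d$ or $x_0$.**

## 4 Theoretical Analysis

Our first result shows that the push-to-pull ratio determines the width already for two workers.

**Theorem 1 (Valley Width for Every Number of Workers).** *Assume (A1)–(A3). For all $M\ge2$, $\eta\le\eta_0$, $k\ge1$ and every worker $m$,*
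$$\left|\frac{\mathbb E|\Delta^+_{m,k}|}{R}-1\right|+\mathbb E\left(\frac{|\Delta^+_{m,k}|}{R}-1\right)^2\le C\big(\eta+e^{-c\eta k}\big).$$

Thus $\eta\to0$ alone recovers the target width. For bounded noise we can also say where the remaining error comes from. Define the curvature seen by the workers as
$$\mathcal H_k=\frac1{\tau R^2}\sum_{t=1}^\tau\operatorname{avg}_m\big\langle x^t_{m,k}-x^t_{A,k},\,\nabla f(x^t_{m,k})-\nabla f(x^t_{A,k})\big\rangle .$$

**Theorem 2 (Concentration and Exact First-Order Bias).** *Assume (A1)–(A3) and $|\xi(x)|\le\sigma_0$ almost surely. Fix $p\ge2$, allow the constants to depend on $p$, and put $\ell=\log(1/\eta)$. For all $M\ge2$, $\eta\le\eta_0$ and $k\ge C\ell^{3/2}/\eta$, the following hold.*

*(a) With probability at least $1-\eta^p$,*
$$\max_m\big||\Delta^+_{m,k}|-R\big|\le CR\,\eta\sqrt\ell .$$

*(b) For every $m$,*
$$\frac{\mathbb E|\Delta^+_{m,k}|}{R}=1-\eta\tau\sum_{j=1}^k(1-\alpha)^j\,\mathbb E\mathcal H_{k-j}+\mathcal O(\eta^2\ell).$$

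*(c) Consequently,*
$$\left|\frac{\mathbb E|\Delta^+_{m,k}|}{R}-1\right|\le\frac{1-\alpha}{\alpha}\,\tau L\eta+C\eta^2\ell .$$
*For $f(x)=L|x|^2/2$ and every $M$, equality holds up to $\mathcal O(\eta^2\ell)$.*

Neither error term of (1) appears in the sharp first-order bound. That bound is set by curvature, and positive curvature narrows the valley. Finally, (A3) cannot simply be dropped.

**Proposition 3 (Failure for Collinear Noise).** *Let $f\equiv0$, $\tau=1$ and $\xi=\sigma_0(Z-\pi)e$, where $e$ is a unit vector and $Z$ is Bernoulli with mean $\pi\in(0,1/2)$. If $0<\eta\sigma_0\le\lambda\pi$, then*
$$\limsup_{k\to\infty}\big|\mathbb E|\Delta^+_{m,k}|-4\pi(1-\pi)R\big|\le C_\pi R/M,$$
*where $C_\pi$ depends only on $\pi$.*

All proofs are in the Appendix. Communication is a gradient step on an energy that measures the width error (Section A.1). Noise separates any two nearly aligned workers inside the target sphere (Section A.2). This forces the energy to contract every $\mathcal O(1/\eta)$ rounds (Section A.3). Theorem 2 follows by isolating the slowly varying part of the energy (Section A.4).

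## 5 Final Remarks

**Limitations.** We treat IID data, plain local SGD and constant hyperparameters. The constants $C$ and $\eta_0$ are not optimized. We do not know whether the logarithms in Theorem 2 are necessary. Our results concern the geometry of the workers and make no claim about generalization.

**Conclusion.** When the noise excites more than one direction, DPPF reaches width $\lambda/\alpha$ with any number of workers, up to a bias of order $\eta$. Extending this to heterogeneous data and to momentum remains open.

## Appendix A: Full Proofs of Theoretical Analysis

Replacing $f(x)$ by $f(Rx)/R^2$ and dividing the iterates and the noise by $R$, we may assume $R=1$, so $\lambda=\alpha$. In Sections A.1–A.4, $\eta_0$ is taken small enough for each estimate.

For a family $h=(h_m)$, put $\|h\|^2=\operatorname{avg}|h_m|^2$, with the corresponding inner product. Let $\mathbb E_k$ denote conditioning on the history through communication round $k$. We often omit $k$, and a prime then denotes round $k+1$.

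### A.1 One Round of DPPF

Write $y_m=x_m-x_A=r_mu_m$, where $r_m=|y_m|$ and $u_m$ is the unit push direction. Define
$$b=\operatorname{avg}u_m,\qquad G_m=(r_m-1)u_m+b,\qquad V=\tfrac12\operatorname{avg}(r_m-1)^2 .$$
Since $\operatorname{avg}y_m=0$, we have $b=\operatorname{avg}(1-r_m)u_m$. With $y_m^+=-\Delta_m^+$, it follows that
$$2V=\|G\|^2+|b|^2,\qquad y_m^+=y_m-\alpha G_m=(1-\alpha)y_m+\alpha(u_m-b).\tag{2}$$

Let $\Gamma(x)$ be the displacement produced by $\tau$ noiseless gradient steps from $x$. Its Lipschitz constant is at most $(1+\eta L)^\tau-1\lesssim\eta$. Put
$$\zeta_m=-\eta\sum_t\xi^t_m,\qquad w_m=\eta\sum_t|\xi^t_m|.$$
Then $\mathbb E_k\zeta_m=0$ and $\mathbb E_kw_m^2\lesssim\eta^2$. The noisy and noiseless local paths stay within $Cw_m$ of each other, so
$$x_m'=x_m^++\Gamma(x_m^+)+\zeta_m+\mathcal O(\eta w_m).\tag{3}$$
After centering, with bars denoting worker averages,
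$$y'_m=y_m^++\delta_m,\qquad \delta_m=F(y_m^+)+\zeta_m-\bar\zeta+\mathcal O(\eta(w_m+\bar w)).\tag{4}$$
Here $F(v)=\Gamma(x_A^++v)-\operatorname{avg}_j\Gamma(x_j^+)$ is $C\eta$-Lipschitz and satisfies $\operatorname{avg}F(y_j^+)=0$. In particular, $|F(v)|\lesssim\eta(|v|+\|y^+\|)$. Since $r_m\le2+|G_m|$,
$$\mathbb E_k|\delta_m|^2\lesssim\eta^2(1+|G_m|^2+\|G\|^2).\tag{5}$$

Define the dissipation by $D_m=|G_m|^2+r_m'|u_m'-u_m|^2$ and $D=\operatorname{avg}D_m$.

**Lemma 1.** *We have $V(y^+)\le V(y)$, and*
$$V'\le V-\tfrac\alpha4D+C\|\delta\|^2,\qquad|V'-V|\lesssim D+\|\delta\|^2,\tag{6}$$
$$\mathbb E_kV'\le V-\tfrac\alpha8\mathbb E_kD+C\eta^2.\tag{7}$$

*Proof.* Use $V=\frac12\|y\|^2-\operatorname{avg}r_m+\frac12$ and $r_m'=\langle u_m,y_m'\rangle+\frac12r_m'|u_m'-u_m|^2$. As $y'-y=-\alpha G+\delta$ has average zero,
$$V'-V=-\alpha(1-\tfrac\alpha2)\|G\|^2+(1-\alpha)\langle G,\delta\rangle+\tfrac12\|\delta\|^2-\tfrac12\operatorname{avg}r_m'|u_m'-u_m|^2 .$$
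Taking $\delta=0$ gives the first claim. Young's inequality gives (6), and (5) then gives (7). ∎

### A.2 Separation of Two Workers

The process is Markov. In Lemmas 2 and 3 we start it from an arbitrary pre-communication state, relabelled as time $0$.

For $i\ne j$, put $\omega=u_i-u_j$ and $\tilde r=(r_i+r_j)/2$. Call the pair *trapped* on $[0,n]$ if, for both $m\in\{i,j\}$:

- **(T1)** $r_{m,k}\le2$ and $|\omega_k|\le1$ for all $k\le n$;
- **(T2)** $\sum_{k<n}|u_{m,k+1}-u_{m,k}|^2+\sum_{k\le n}(r_{m,k}-1)_+\le\varepsilon$;
- **(T3)** $\sum_{k\le n}\tilde r_k^2|\omega_k|^2\le\varepsilon\eta^2n^2$.

**Lemma 2.** *There is a constant $\varepsilon\in(0,1/2)$ with the following property. For every initial state, every pair and every $n\in[\eta^{-1/4},\varepsilon/\eta]$, the pair is trapped with probability at most $\gamma_*=\min(\gamma/2,1/40)$.*

*Proof.* Implicit constants in this proof do not depend on $\varepsilon$ or on the number $K\ge1$ introduced below.

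Let $z=y_i-y_j$. Let $e$ be the unit vector along $u_i+u_j$, chosen arbitrarily if that sum vanishes, and let $\Pi$ be the projection onto $e^\perp$. Then $\omega\perp e$, $\Pi z=\tilde r\omega$ and $z^+=(1-\alpha)z+\alpha\omega$. Put
$$a=|\langle z,e\rangle|,\qquad v=|\Pi z|,\qquad p=|\Pi z^+|,$$
$$\nu=\zeta_i-\zeta_j,\qquad w=w_i+w_j,\qquad\varphi=\eta+|e'-e|.$$

*Step 1: recursions for a trapped pair.* We have $|\langle z^+,e\rangle|=(1-\alpha)a$ and $p=((1-\alpha)\tilde r+\alpha)|\omega|$. Hence $v\le\max(1,\tilde r)p$, and by (T1),
$$v^2\le p^2+3(\tilde r-1)_+p^2 .\tag{8}$$
Conditions (T1) and (T2) give $\sum_{k<n}\varphi_k^2\lesssim\varepsilon$. By (3), $z'=z^++\nu+\mathcal O(\eta(p+a+w))$. For small $\varepsilon$, this yields
$$p\lesssim v'+\varphi a+w,\qquad a'\le(1-\tfrac\alpha2)a+C(\varphi p+w).\tag{9}$$
Next,
$$|\Pi'z'|^2-|\Pi z'|^2=\langle z',e\rangle^2-\langle z',e'\rangle^2\ge-2\varphi|z'||\langle z',e\rangle|-\varphi^2|z'|^2 .$$
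Since $|\langle z',e\rangle|\lesssim a+w+\eta p$, we obtain
$$v'^2\ge p^2+2\langle\Pi z^+,\nu\rangle+|\Pi\nu|^2-C\varphi(p+a+w)(a+w)-C(\varphi^2+\eta)p^2 .\tag{10}$$

*Step 2: three likely events.* By Markov's inequality, with probability at least $1-C/K$,
$$\sum_{k<n}w_k^2\le K\eta^2n.\tag{11}$$
For a trapped pair, (9) gives $a'\le(1-\alpha/4)a+C(v'+w)$, and $a_0\le4$. Since $n\ge\eta^{-1/4}$, the contribution of $a_0$ is negligible after time $n/4$. Thus (9), (11) and (T3) imply, for small $\eta$,
$$\sum_{n/4\le k<n}(a_k^2+p_k^2)\le C(\eta^2+\varepsilon\eta^2n^2+K\eta^2n)\le C_1\varepsilon\eta^2n^2.\tag{12}$$

Consider the martingale with increments $\langle\Pi_kz_k^+,\nu_k\rangle$ for $n/4\le k<n$. Keep increment $k$ only if $\sum_{n/4\le l\le k}p_l^2\le C_1\varepsilon\eta^2n^2$, which is a predictable condition. The variance is $\lesssim\varepsilon\eta^4n^2$. By Doob's inequality, the martingale stays within $\varepsilon^{1/4}\eta^2n$ of zero with probability at least $1-C\sqrt\varepsilon$. When (12) holds, no increment is omitted.

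Finally, condition on the past and on all noise in round $k$ except $\xi^\tau_{i,k}$. Then $|\Pi_k\nu_k|/\eta$ is the distance from $\xi^\tau_{i,k}$ to a fixed line. By (A3), it is at least $\sigma_1$ with conditional probability at least $\gamma$. Apply Chebyshev's inequality to the compensated indicators of these events. With probability at least $1-C/n$,
$$\sum_{n/2\le k<3n/4}|\Pi_k\nu_k|^2\ge c\eta^2n.\tag{13}$$

*Step 3: these events exclude trapping.* Suppose that all three hold and that the pair is trapped. By (12), there are $k_0\in[n/4,n/2]$ and $k_1\in[3n/4,n)$ with $a_{k_0}^2+p_{k_1}^2\lesssim\varepsilon\eta^2n$. Let $P=\max_{k_0\le k\le k_1}p_k$. By (9) and (11),
$$\sum_{k=k_0}^{k_1}(a_k+w_k)^2\lesssim\varepsilon P^2+K\eta^2n.$$
Sum (10) from any $l\in[k_0,k_1]$ to $k_1-1$. Using (8), (T2), $\eta n\le\varepsilon$ and Cauchy–Schwarz, we get
$$p_l^2+\sum_{l\le k<k_1}|\Pi_k\nu_k|^2\le p_{k_1}^2+4\varepsilon^{1/4}\eta^2n+C\sqrt\varepsilon\,(P^2+K\eta^2n).$$
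Maximizing over $l$ gives $P^2\lesssim K\varepsilon^{1/4}\eta^2n$. Taking $l=k_0$ then contradicts (13) if $K\varepsilon^{1/4}$ is small.

The trapping probability is therefore at most $C(1/K+\sqrt\varepsilon+1/n)$. Choose $K$ large, then $\varepsilon$ small, then $\eta_0$ small. ∎

### A.3 Proof of Theorem 1

Let $T=\lceil1/\eta\rceil$.

**Lemma 3.** *For every initial state there is an integer $n_*\in[1,T]$, depending measurably on the state, such that*
$$\sum_{k<n_*}\mathbb ED_k\ge c\eta n_*(V_0-C\eta).$$

*Proof.* Let $\beta=|b_0|$, and let $\kappa$ be a small constant chosen below. If $V_0\le\eta/\kappa^3$, take $n_*=1$. If $\|G_0\|\ge\beta$, then $D_0\ge V_0$ by (2), and again $n_*=1$ works.

Otherwise $\beta^2\ge V_0\ge\eta/\kappa^3$. Put
$$\rho=\max(1-\beta,\eta^{1/3}),\qquad n=\lfloor\varepsilon\rho^2/\eta\rfloor,\qquad n_*=n+1 .$$
This $n$ is admissible in Lemma 2, and $\eta n_*\le2\rho^2$. It therefore suffices to rule out
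$$\sum_{k\le n}\mathbb ED_k\le\kappa^3\beta^2\rho^2 .\tag{14}$$
Assume (14). Implicit constants in Steps 1–3 do not depend on $\kappa$.

*Step 1: choice of a pair.* Call $m$ typical if $\sum_{k\le n}\mathbb ED_{m,k}\le100\kappa^3\beta^2\rho^2$. The number $J$ of atypical workers is less than $M/100$.

At time $0$, a typical worker satisfies $|(1-r_m)u_m-b|=|G_m|\le\beta/10$. So either $r_m<1$, or $\langle u_m,b/\beta\rangle\le-0.9$. If $M\ge3$ and at most one typical worker had $r_m<1$, then
$$M\beta=\sum_m\langle u_m,b/\beta\rangle\le1+J-0.9(M-1-J)<0,$$
which is impossible. If $M=2$, both workers are typical, and $\beta>0$ forces $y=0$. In both cases we can fix typical workers $i\ne j$ with $r_{i,0},r_{j,0}<1$.

*Step 2: localization.* Let $\mathcal E$ be the event
$$\sum_{k\le n}(D_k+D_{i,k}+D_{j,k})\le\kappa^2\beta^2\rho^2,\qquad\sum_{k<n}\big(\|\delta_k\|^2+|\delta_{i,k}|^2+|\delta_{j,k}|^2\big)\le\frac{\eta\rho^2}{\kappa}.$$
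By (5), (14) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-C\kappa$. For small $\eta$, we also have $\eta\rho^2/\kappa\le\kappa^2\rho^2\min(\beta^2,\rho^2)$.

On $\mathcal E$, (2) and (6) give $\big||b_k|-\beta\big|\lesssim\kappa^2\beta\rho^2$ for $k\le n$. For $m\in\{i,j\}$, the definition of $G_m$ then gives
$$|1-r_{m,k}|=\beta+\mathcal O(\kappa\beta\rho).$$
In one round, $r_m$ changes by at most $|G_m|+|\delta_m|\le2\kappa\beta$. So $1-r_m$ cannot change sign, and
$$r_{m,k}=1-\beta+\mathcal O(\kappa\beta\rho)\le\min(1-\beta/2,\,2\rho).\tag{15}$$
The identity $|G_i-G_j|^2=(r_i-r_j)^2+(1-r_i)(1-r_j)|\omega|^2$ now yields
$$\sum_{k\le n}|\omega_k|^2\lesssim\kappa^2\rho^2 .\tag{16}$$
Since $\eta^2n^2\ge\varepsilon^2\rho^4/4$, conditions (T1) and (T3) hold for small $\kappa$. By the definition of $D_m$, so does (T2), provided that both radii are at least $\rho^2/2$ at times $1,\dots,n$.

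If $\rho=1-\beta$, this lower bound follows from (15). Lemma 2 then gives $\mathbb P(\mathcal E)\le\gamma/2$.

*Step 3: workers close to the average.* It remains to treat $\rho=\eta^{1/3}$. Let $S$ be the first $k<n$ with $\min(|y_{i,k}^+|,|y_{j,k}^+|)\le\rho^2$, and put $S=\infty$ if there is none. On $\mathcal E\cap\{S=\infty\}$ the required lower bound on the radii holds. This event therefore has probability at most $\gamma/2$.

Suppose $S=k$, and say $|y_{i,k}^+|\le\rho^2$. Condition on the past and on all noise in round $k$ except $\xi=\xi^\tau_{i,k}$. The vector
$$h=y_{i,k+1}+(M-1)y_{j,k+1}$$
does not depend on $\xi$. In contrast, $y_{i,k+1}$ is a fixed vector minus $\eta(1-1/M)\xi$.

The vector $h$ is a nonnegative combination of $u_{i,k+1}$ and $u_{j,k+1}$. On $\mathcal E$ we have $r_{i,k+1}\le2\rho^2$, so (16) gives
$$\operatorname{dist}(y_{i,k+1},\mathbb Rh)\le r_{i,k+1}|\omega_{k+1}|\lesssim\kappa\rho^3=\kappa\eta .$$
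This also holds if $h=0$, since then $y_{i,k+1}=0$. Hence $\mathcal E$ forces $\xi$ to lie within $C\kappa<\sigma_1$ of a fixed line. By (A3), $\mathbb P(\mathcal E\cap\{S=k\})\le(1-\gamma)\mathbb P(S=k)$.

In every case $\mathbb P(\mathcal E)\le1-\gamma/2$. For small $\kappa$, this contradicts $\mathbb P(\mathcal E)\ge1-C\kappa$. ∎

*Proof of Theorem 1.* Starting from any state, define stopping times by $S_0=0$ and $S_{l+1}=S_l+n_*$, where $n_*$ is evaluated at the state at time $S_l$. The windows with $S_l<T$ have total length between $T$ and $2T$. By (7), $V_{S_l}\ge\mathbb E_{S_l}V_{2T}-C\eta$ on $\{S_l<T\}$. Lemma 3 therefore gives
$$\sum_{k<2T}\mathbb ED_k\ge c\eta\,\mathbb E\sum_{l:S_l<T}(S_{l+1}-S_l)(V_{S_l}-C\eta)\ge c\,\mathbb EV_{2T}-C\eta .$$
Summing (7), we get $(1+c)\mathbb EV_{2T}\le V_0+C\eta$. By the Markov property,
$$\mathbb E_kV_{k+2T}\le(1-c)V_k+C\eta .\tag{17}$$

For the original process, $\mathbb EV_1\le C$. Thus (7) and (17) imply $\mathbb EV_k\lesssim\eta+e^{-c\eta k}$. The workers are exchangeable and $V(y^+)\le V(y)$, so the second-moment bound follows.

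For the mean, put $W_k=\operatorname{avg}r_{m,k}$ and $W_k^+=\operatorname{avg}|y_{m,k}^+|$. By (2),
$$W_k^+\ge\langle y_k^+,u_k\rangle=(1-\alpha)W_k+\alpha(1-|b_k|^2)\ge(1-\alpha)(W_{k-1}^+-\|\delta_{k-1}\|)+\alpha(1-2V_k),$$
$$W_k^+\le\|y_k^+\|\le(1-\alpha)(\|y_{k-1}^+\|+\|\delta_{k-1}\|)+\alpha .$$
By (4) and (5), $\mathbb E\|\delta_k\|\lesssim\eta$. Taking expectations and iterating both inequalities gives $|\mathbb EW_k^+-1|\lesssim\eta+e^{-c\eta k}$. ∎

### A.4 Proof of Theorem 2

The noise is now bounded. By (2), (4) and induction, $r_m\le3$ and $|\delta_m|\lesssim\eta$ at all times. Let $s=\max_m|r_m-1|$. Then $|b|\le s$, $|G_m|\le2s$ and $\big||y_m^+|-1\big|\le s$. Moreover,
$$s'\le(1-\alpha)s+\alpha|b|+C\eta,\qquad V'\le V-\tfrac\alpha4\|G\|^2+C\eta^2 .\tag{18}$$

Let $\Pi_m$ be the projection onto $u_m^\perp$, and define
$$X_{mj}=\langle u_m,u_j\rangle,\qquad\theta_{mj}=|\Pi_mu_j|=\sqrt{1-X_{mj}^2},\qquad\theta_m^2=\operatorname{avg}_j\theta_{mj}^2,\qquad\Theta=\operatorname{avg}\theta_m^2,$$
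$$q_m=\langle b,u_m\rangle,\qquad\Psi=\operatorname{avg}q_m^2 .$$
Thus $\Theta$ measures the distance from collinearity. Since $\Pi_mb=\Pi_mG_m$, equation (2) gives
$$\Psi\le2V\le\Psi+2\|G\|^2 .\tag{19}$$
For $s\le1/4$, it also gives
$$|y_m^+|=(1-\alpha)r_m+\alpha-\alpha q_m+\mathcal O(|G_m|^2).\tag{20}$$

**Lemma 4.** *There are martingale differences $\mu_k$ with $|\mu_k|\lesssim\eta\sqrt{\Theta_k\Psi_k}$ and the following property. Whenever $s\le B$ and $\eta\le B\le\eta^{1/5}$,*
$$\Psi'\le\Psi-\tfrac\alpha2\Theta\Psi+C(\eta B+B^3)\Theta+CB(\|G\|^2+\eta^2)+\mu ,\tag{21}$$
$$|q_m'-q_m|\lesssim B\theta_m+B^2 .\tag{22}$$

*Proof.* Define
$$(\mathcal Kq)_m=(1-\alpha)q_m+\alpha\operatorname{avg}_jX_{mj}q_j,\qquad J_m(\delta)=\operatorname{avg}_j\big(\langle\delta_m,\Pi_mu_j\rangle+\langle\delta_j,\Pi_ju_m\rangle\big).$$
The averaging operator with kernel $X$ has Hilbert–Schmidt norm $\sqrt{1-\Theta}$. Hence $\mathcal K$ has operator norm at most $1-\alpha\Theta/2$. Also $|J_m(\delta)|\le2\theta_m\max_j|\delta_j|$. So $\mu=2\langle\mathcal Kq,J(\zeta-\bar\zeta)\rangle$ is a martingale difference of the stated size.

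*Step 1: expansion of $q'$.* Put $h_m=-\alpha G_m+\delta_m=\mathcal O(B)$. Then
$$v_m:=u_m'-u_m=\Pi_mh_m/r_m+\mathcal O(|h_m|^2),\qquad q_m'-q_m=\langle b,v_m\rangle+\langle\bar v,u_m\rangle+\langle\bar v,v_m\rangle .$$
As $|\Pi_mb|\le|G_m|$, the first term is $\langle\Pi_mb,\delta_m\rangle+\mathcal O(|G_m|^2+\eta^2)$. The second is
$$\operatorname{avg}_j\langle h_j,\Pi_ju_m\rangle+\mathcal O(B\|h\|\theta_m+\|h\|^2),$$
and the third is $\mathcal O(\|h\|^2+|h_m|^2)$. Furthermore,
$$\operatorname{avg}_j\langle G_j,\Pi_ju_m\rangle=\operatorname{avg}_j\langle b,\Pi_ju_m\rangle=q_m-\operatorname{avg}_jX_{mj}q_j ,$$
and this quantity has modulus at most $B\theta_m$. Therefore
$$q'_m=(\mathcal Kq)_m+J_m(\delta)+\mathcal O\big(|G_m|^2+\|G\|^2+\eta^2+B^2\theta_m^2\big),\tag{23}$$
and (22) follows.

*Step 2: cancellation of the gradient drift.* By (4), $\delta_m=F(u_m)+\zeta_m-\bar\zeta+\mathcal O(\eta B)$.

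Fix $m$, and let $\chi_j\in\{\pm1\}$ be the sign of $X_{mj}$. Then $|u_j-\chi_ju_m|\le\sqrt2\,\theta_{mj}$. If $\pi_\pm$ are the fractions of workers with each sign, then
$$0=\operatorname{avg}F(y_j^+)=\pi_+F(u_m)+\pi_-F(-u_m)+\mathcal O(\eta(\theta_m+B)),\qquad\pi_+-\pi_-=q_m+\mathcal O(\theta_m^2).$$
Since $|F(\pm u_m)|\lesssim\eta$, it follows that $|F(u_m)+F(-u_m)|\lesssim\eta(\theta_m+B)$. Hence
$$|F(u_m)-\chi_jF(u_j)|\lesssim\eta(\theta_{mj}+\theta_m+B).$$
We also have $\Pi_ju_m+\chi_j\Pi_mu_j=(1-|X_{mj}|)(u_m+\chi_ju_j)=\mathcal O(\theta_{mj}^2)$. So the $j$th summand of $J_m(F(u))$ equals
$$\langle F(u_m)-\chi_jF(u_j),\Pi_mu_j\rangle+\mathcal O(\eta\theta_{mj}^2).$$
Averaging over $j$ gives
$$J_m(\delta)=J_m(\zeta-\bar\zeta)+\mathcal O\big(\eta(\theta_m^2+B\theta_m)\big).$$

Now square (23) and average over $m$. Each term in (23) is $\mathcal O(B)$, and $\|J(\delta)\|^2\lesssim\eta^2\Theta$. Using $\eta B^2\sqrt\Theta\le B\eta^2+B^3\Theta$, we obtain (21). ∎

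*Proof of Theorem 2(a).* Let $k_*$ be the round under consideration. We will choose a large constant $A$, then a large constant $K$, and finally $\eta_0$. The notation $o(\cdot)$ refers to $\eta\to0$, uniformly in $M$ and $d$. Put
$$n=\lfloor1/(\eta\sqrt\ell)\rfloor,\qquad N=\lceil A\ell\rceil,\qquad I=[k_*-4Nn\lceil\ell\rceil,\,k_*].$$
Call a window of $n$ steps *crowded* if at least $M^2/10$ ordered pairs are trapped on it.

*Step 1: a good event.* We claim that, with probability at least $1-\eta^p$:

1. $s_k\le\eta^{1/5}$ throughout $I$;
2. $\sum\mu_k\le\frac\alpha4\sum\Theta_k\Psi_k+C\eta^2\ell$ on every subinterval of $I$;
3. in every block of $N$ consecutive windows within $I$, fewer than half are crowded.

For item 1, (18) gives $V_{k+2T}\le V_k+C\eta$. Together with (17), this shows that for every fixed integer $j\ge1$,
$$\mathbb E_kV_{k+2T}^j\le(V_k+C\eta)^{j-1}((1-c)V_k+C\eta)\le(1-c/2)V_k^j+C_j\eta^j .$$
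Hence $\mathbb P(V_k>\eta^{1/2})\le C_j\eta^{j/2}$ for $k\ge C_j\ell/\eta$. Take $j$ large and a union bound over $I$ and the $C\ell$ rounds before it. Then apply the first inequality in (18), with $|b|\le\sqrt{2V}$.

For item 2, Hoeffding's lemma gives $\mathbb E_k\exp\big(c\eta^{-2}(\mu_k-\frac\alpha4\Theta_k\Psi_k)\big)\le1$ for small $c$. Apply Markov's inequality and a union bound over subintervals.

For item 3, Lemma 2 and Markov's inequality show that each window is crowded with conditional probability at most $1/4$. By Azuma–Hoeffding, a given block fails with probability at most $e^{-N/8}\le\eta^{A/8}$. A union bound suffices for large $A$.

From now on we work on this event.

*Step 2: a large $\Psi$ forces near-collinearity.* Suppose that $s_k\le B$ on $[k_0,k_*]\subset I$, where $K\eta\sqrt\ell\le B\le\eta^{1/5}$. We will show
$$\Psi_k\le B^2/100\qquad\text{for }k_0+Nn\le k\le k_* .\tag{24}$$

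Suppose that (24) fails at $k$. By (18), the sum of $\|G\|^2+\eta^2$ over $[k-Nn,k]$ is $\lesssim B^2+A\eta\sqrt\ell$. Sum (21) and use item 2. For $K$ large and every $l\in[k-Nn,k]$,
$$\Psi_k\le\Psi_l-\sum_{l\le j<k}\Theta_j\big(\tfrac\alpha4\Psi_j-o(B^2)\big)+B^2/1000 .$$
If there were a last $l$ in this interval with $\Psi_l<B^2/200$, we would get $\Psi_k<B^2/100$. So $\Psi\ge B^2/200$ on the whole interval.

Taking $l=k-Nn$ and using $\Psi_l\le B^2$, we find that $\sum\Theta_j$ over the interval is bounded by a constant independent of $A$ and $K$. Hence at least half of its $N$ windows satisfy, endpoints included,
$$\sum\Theta_j\le C/(A\ell),\tag{25}$$
with $C$ independent of $A$ and $K$.

*Step 3: every such window is crowded.* By (18), $\sum\|G\|^2\lesssim B^2+\eta^2n=o(1)$ on the window. Call $m$ regular if both $\sum\theta_m^2$ and $\sum|G_m|^2$ are at most $100$ times their averages over the workers. At least $98\%$ of the workers are regular.

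We have
$$q_j=X_{mj}q_m+\mathcal O(B\theta_{mj}),\qquad\text{and hence}\qquad\big||q_m|-\sqrt\Psi\big|\lesssim B\theta_m .\tag{26}$$
A regular worker therefore has $|q_m|\ge B/20$ throughout the window. By (22), its $q_m$ does not change sign.

Since $\operatorname{avg}q_m=|b|^2\ge0$ and $\Theta=o(1)$, (26) also shows that at least $49\%$ of the workers start the window with $q_m>0$. Moreover $M\ge3$, because two workers with positive radii have $b=0$. So at least $\max(2,0.47M)$ regular workers have $q_m>0$ throughout. They form at least $M^2/10$ ordered pairs.

Let $(i,j)$ be such a pair. The triangle inequality for sines of angles between lines gives $\theta_{ij}\le\theta_i+\theta_j=o(1)$. By (26), $X_{ij}>0$, so $|\omega|\le\sqrt2\,\theta_{ij}$. Thus (T1) holds. By (25), condition (T3) holds for large $A$, since $\eta^2n^2\ge1/(4\ell)$.

For $m\in\{i,j\}$ we have $|u_m'-u_m|\lesssim|G_m|+\eta$. Since $q_m>0$, (20) gives
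$$(r_m'-1)_+\le(1-\alpha)(r_m-1)_++C(|G_m|^2+\eta).$$
Both sums in (T2) are therefore $\lesssim B+\sum|G_m|^2+\eta n=o(1)$, and the pair is trapped. At least half of the windows are crowded, which contradicts item 3. This proves (24).

*Step 4: halving.* By (18), (19) and (24), from time $k_0+Nn$ onward,
$$V'\le(1-\tfrac\alpha4)V+\tfrac\alpha4\cdot\tfrac{B^2}{200}+C\eta^2 .$$
After $\mathcal O(1)$ further rounds, $V\le B^2/100$, and so $|b|\le B/7$. By (18), $s_k\le B/2$ on $[k_0+2Nn,k_*]$.

Start from $B=\eta^{1/5}$ at the left end of $I$. At most $2\lceil\ell\rceil$ halvings give $s_{k_*}\le K\eta\sqrt\ell$, which proves (a). ∎

*Proof of Theorem 2(b) and (c).* Since $s\le2$, the preceding proof gives $\mathbb Es_k^2\lesssim\eta^2\ell$ for $k\ge C\ell^{3/2}/\eta$. By (20), the identity $\operatorname{avg}q_m=|b|^2$ and Taylor's formula,
$$W^+=(1-\alpha)W+\alpha+\mathcal O(s^2),\qquad W'=W^++\langle y^+,\delta\rangle+\mathcal O(\eta^2+\eta s).$$
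For $s>1/4$, both statements hold by boundedness.

Now $\operatorname{avg}y_m^+=0$, the noise is unbiased, and $x_m^t-x_A^t=y_m^++\mathcal O(\eta)$. Therefore
$$\mathbb E\langle y^+,\delta\rangle=-\eta\sum_t\mathbb E\operatorname{avg}_m\langle y_m^+,\nabla f(x_m^t)-\nabla f(x_A^t)\rangle=-\eta\tau\,\mathbb E\mathcal H+\mathcal O(\eta^2).$$
Combining these estimates,
$$\mathbb EW_{k+1}^+-1=(1-\alpha)\big(\mathbb EW_k^+-1-\eta\tau\,\mathbb E\mathcal H_k\big)+\mathcal O(\eta^2\ell).$$
Iterate from round $\lfloor k/2\rfloor$. The earlier terms are exponentially small, and exchangeability gives (b).

Finally, $|x_m^t-x_A^t|^2=1+\mathcal O(s+\eta)$. So $|\mathbb E\mathcal H_j|\le L+\mathcal O(\eta\sqrt\ell)$ for $j\ge\lfloor k/2\rfloor$. For $f=L|x|^2/2$ we have $\mathbb E\mathcal H_j=L+\mathcal O(\eta\sqrt\ell)$. Summing the geometric series gives (c). ∎

### A.5 Proof of Proposition 3

Let $\hat\pi$ be the fraction of workers that draw $Z=1$ in the first step. By Chebyshev's inequality, $\pi/2<\hat\pi<1-\pi/2$ except with probability $C_\pi/M$. On this event, $u_m=\pm e$ and $|b|=|1-2\hat\pi|<1-\pi$ at round $1$.

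As long as the directions are unchanged, (2) gives
$$\langle y_m^+,u_m\rangle\ge\alpha(1-|b|)>\alpha\pi\ge\eta\sigma_0\ge|\delta_m| .$$
By induction, the directions never change. Hence
$$W_k^+=(1-\alpha)W_k+\alpha(1-|b|^2),\qquad\mathbb E_kW_{k+1}=W_k^+ .$$
Conditionally on the first step, the expected value of $W_k^+$ therefore tends to $1-|b|^2=4\hat\pi(1-\hat\pi)$.

On the exceptional event, $W_k^+\le\|y_k^+\|\le1+\eta\sigma_0/\alpha\le2$. Since $\mathbb E[\hat\pi(1-\hat\pi)]=\pi(1-\pi)(1-1/M)$, the claim follows by exchangeability. ∎
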